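# The Size of Sparse Inverse Covariance Estimates for High-Dimensional Data: Sharp Superlinear Bounds for the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few edges the graphical lasso can return for $N$ standardized variables and $T$ samples. A lasso regression needs at most $T$ variables, which suggests that $\mathcal O(NT)$ edges should be possible. We show that this is false. For every fixed $T\ge2$ and regularization parameter $\rho\in(0,1)$, the minimum number of edges over all datasets is $\Theta(N^{1+2/(T+1)})$. A superlinear lower bound holds along the whole solution path, except in a vanishing window next to $\rho=1$, where the graph becomes empty. The minimum is attained, up to a constant, by a class of random datasets in which every variable has degree $\Theta(N^{2/(T+1)})$. For any random dataset with bounded density, we show that the estimate differs from a multiple of the identity by a matrix of numerical rank $\Theta(N^{1-2/(T+1)})$.

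## 1 Introduction

Gaussian graphical models are often learnt from datasets with far more variables than samples. Honorio and Jaakkola (2013) showed that the Riccati ($\ell_2^2$) and Tikhonov estimates of the precision matrix are rank-$T$ perturbations of a multiple of the identity, so they fit in $\mathcal O(NT)$ space. They contrasted this with the $\ell_1$-regularized estimate, or graphical lasso, whose solvers start from the $N\times N$ sample covariance matrix.

That comparison concerns algorithms, and leaves open whether the $\ell_1$ *solution* is small. In this paper, we ask whether its number of edges can be linear in $N$ when $T$ is fixed, at least for favorable data and a favorable regularization parameter.

We make four contributions. First, we write the $\ell_1$-regularized objective as a divergence from a Tikhonov model plus a transport cost between variables, and we bound its optimal value for every dataset. Second, we deduce that half of the variables have degree at least of order $N^{2/(T+1)}$ for fixed $\rho$. The degrees remain at least of order $N^{1/T}$ however small $\rho$ is. Third, we prove that the exponent $2/(T+1)$ is optimal for every $T$ and $\rho$. Finally, for random data, we determine the numerical rank of the estimate and show that its weight is concentrated on $\mathcal O(N^{1+2/(T+1)})$ edges.

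## 2 Background

Table 1 lists our notation.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\lVert\mathbf A\rVert_1$ | sum of the absolute values of the entries |
| $\lVert\mathbf A\rVert_2$ | spectral norm (Euclidean norm for vectors) |
| $\langle\mathbf A,\mathbf B\rangle$ | entrywise scalar product |
| $\mathbf A_{\mathcal H}$ | principal submatrix on the index set $\mathcal H$ |
| $\mathbf e_i$ | $i$-th coordinate vector |
| $\psi(t)$ | $t-1-\log t$ |
| M-matrix | symmetric positive definite matrix with nonpositive off-diagonal entries |

For a sample covariance matrix $\widehat{\mathbf\Sigma}=\{s_{ij}\}$, the *graphical lasso* (Banerjee et al., 2008; Friedman et al., 2008) is the unique solution $\widehat{\mathbf\Omega}$ of

$$\max_{\mathbf\Omega\succ\mathbf 0}\ \log\det\mathbf\Omega-\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle-\rho\|\mathbf\Omega\|_1. \tag{1}$$

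A pair $i\ne j$ is an *edge* of $\mathbf\Omega=\{\omega_{ij}\}$ if $\omega_{ij}\neq0$. We write $k_i$ for the degree of variable $i$. With $\mathbf W=\mathbf\Omega^{-1}$, the necessary and sufficient optimality conditions are

$$w_{ij}=s_{ij}+\rho\,\mathrm{sign}(\omega_{ij})\ \text{ if }\omega_{ij}\ne0,\qquad |w_{ij}-s_{ij}|\le\rho\ \text{ otherwise.} \tag{2}$$

We also use the maximizer $\mathbf\Omega^+$ of the same objective over M-matrices (Slawski & Hein, 2015; Lauritzen et al., 2019). It satisfies eq.(2) with the last condition weakened to $w_{ij}\ge s_{ij}-\rho$.

Several related methods do produce graphs of linear size. A lasso regression has a solution with at most $T$ nonzero coefficients (Tibshirani, 2013), so neighborhood selection (Meinshausen & Bühlmann, 2006) needs at most $NT$ edges. The graphs that Daitch et al. (2009) fit to vectors in $\mathbb R^T$ also have $\mathcal O(NT)$ edges.

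For eq.(1), support recovery guarantees require $T$ to grow at least like $\log N$ (Ravikumar et al., 2011). Heinävaara et al. (2016) showed that near-linear dependencies can prevent recovery, and Bernstein and Outlaw (2023) studied numerically the graphs selected from few samples. Under a Laplacian constraint, a large $\ell_1$ penalty produces the complete graph (Ying et al., 2020). We know of no earlier superlinear lower bound for eq.(1) that holds for all datasets.

Mathematically, the closest work is on quadratically regularized transport of a $d$-dimensional measure to itself. For regularization $\varepsilon$, its support has width of order $\varepsilon^{1/(d+2)}$ (Zhang et al., 2023; Wiesel & Xu, 2024). We find this scale in the graphical lasso, with $d=T-1$ and $\varepsilon=1/N$. The transport proofs use an entrywise formula for the optimizer that is unavailable for eq.(1).

## 3 Problem Setup

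We assume that the variables are standardized, as in the experiments of Honorio and Jaakkola (2013). Thus $\widehat{\mathbf\Sigma}=\mathbf Z\mathbf Z^\top$, where the rows $\mathbf z_1,\dots,\mathbf z_N$ of $\mathbf Z$ are unit vectors in $\mathbb R^T$. We call them *profiles*. If the sample mean has been subtracted, $T$ can be taken to be the number of samples minus one.

The graph is empty for $\rho\ge1$. We therefore assume $0<\rho<1$ and $T\ge2$, and we define

$$a=1-\rho,\qquad h=N^{-1/(T+1)},\qquad \mathbf W_0=a\widehat{\mathbf\Sigma}+2\rho\mathbf I.$$

Note that $h^{-(T-1)}=Nh^2$ and $Nh^{T-1}=h^{-2}$. The matrix $\mathbf W_0^{-1}$ is a rescaled Tikhonov estimate.

Solving eq.(1) is the same as minimizing

$$G(\mathbf\Omega)=-\log\det(\mathbf W_0\mathbf\Omega)+\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle+\rho\|\mathbf\Omega\|_1-N.$$

Since $s_{ii}=1$, we have $G=D+\rho C$, where

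$$D(\mathbf\Omega)=\sum_{n}\psi\big(\lambda_n(\mathbf W_0\mathbf\Omega)\big),\qquad C(\mathbf\Omega)=\sum_{i\ne j}\big(|\omega_{ij}|+s_{ij}\omega_{ij}\big), \tag{3}$$

and $\lambda_n$ denotes the $n$-th eigenvalue. All summands are nonnegative. The term $D$ is twice the Kullback-Leibler divergence from the Tikhonov model. The term $C$ is a transport cost: a negative entry $\omega_{ij}$ pays $|\omega_{ij}|\,\|\mathbf z_i-\mathbf z_j\|_2^2/2$.

## 4 Sharp Bounds on the Size of the Solution

### 4.1 Bounds for the Optimal Value

We begin by constructing good feasible points. Quantization plays a similar role in regularized transport (Eckstein & Nutz, 2024). We combine quantizations at all scales, which avoids a logarithmic loss in the determinant.

**Lemma 1.** *Let $\mathbf V$ have $N$ rows of norm at most $L$. Assume that for every $t\in(0,1]$ the rows can be covered by at most $t^{-(T-1)}$ balls of radius $Lt$. For every $r\in(0,1]$ there is an M-matrix $\mathbf M\preceq\mathbf I$ with*

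$$\|\mathbf M\|_1\le2N,\qquad-\log\det\mathbf M\le9r^{-(T-1)},\qquad\mathrm{tr}(\mathbf V^\top\mathbf M\mathbf V)\le3L^2Nr^2.$$

*Proof.* Let $J=\lfloor\log_2(1/r)\rfloor$. For $0\le j\le J$, partition the rows into at most $2^{-j}r^{-(T-1)}$ cells, each contained in a ball of radius $L2^jr$. Let $\mathbf P_j$ be the orthogonal projection that averages within these cells. Define the convex combination

$$\mathbf M=8^{-J-1}\mathbf I+\tfrac78\sum_{j=0}^J8^{-j}(\mathbf I-\mathbf P_j).$$

This is an M-matrix with $\mathbf M\preceq \mathbf I$. The first bound follows from $\|\mathbf I-\mathbf P_j\|_1\le2N$. The third follows from $\mathrm{tr}(\mathbf V^\top(\mathbf I-\mathbf P_j)\mathbf V)\le NL^24^jr^2$ and $8^{-J-1}\le r^3$.

For $0\le l\le J+1$, the quadratic form of $\mathbf M$ is at least $8^{-l}$ on unit vectors in $\bigcap_{j\ge l}\ker\mathbf P_j$. Hence the number $n_l$ of eigenvalues below $8^{-l}$ is at most $2^{1-l}r^{-(T-1)}$, and $n_{J+1}=0$. Therefore $-\log\det\mathbf M\le(\log8)\sum_ln_l\le9r^{-(T-1)}$. □

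**Lemma 2.** *For every dataset and every $\rho\in(0,1)$,*

$$G(\widehat{\mathbf\Omega})\le G(\mathbf\Omega^+)\le\frac{400}{\rho}Nh^2\qquad\text{and}\qquad G(\widehat{\mathbf\Omega})\le\Gamma_TN^{1-1/T},$$

*where $\Gamma_T$ depends only on $T$.*

*Proof.* For $u\le2$, a volume comparison in a spherical shell covers the unit sphere by at most $2T(1+2/u)^{T-1}\le(16/u)^{T-1}$ balls of radius $u$. So Lemma 1 applies to $\mathbf Z$ with $L=16$ and $r=h$. Since $\mathbf W_0\succeq2\rho\mathbf I$,

$$G\Big(\frac{\mathbf M}{2\rho}\Big)\le-\log\det\mathbf M+\frac{\langle\widehat{\mathbf\Sigma},\mathbf M\rangle}{2\rho}\le\Big(9+\frac{384}\rho\Big)Nh^2.$$

This proves the first claim, and also the second when $\rho>1/2$.

Let $\rho\le1/2$ and $m=\mathrm{rank}(\mathbf Z)$. Choose a set $\mathcal H$ of $m$ profiles spanning a parallelepiped of maximum volume, and let $\mathbf R\in\mathbb R^{m\times N}$ select these coordinates. By Cramer's rule, $\mathbf Z=\mathbf A\mathbf R\mathbf Z$ with $\mathbf A\in[-1,1]^{N\times m}$ and $\mathbf R\mathbf A=\mathbf I$.

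The rows of $\mathbf A$ lie on the boundary of the convex body $\{\boldsymbol\alpha\in[-1,1]^m:\|(\mathbf R\mathbf Z)^\top\boldsymbol\alpha\|_2\le1\}$. That boundary is the image of the surface of $[-2,2]^m$ under the nearest-point projection, which is 1-Lipschitz. So Lemma 1 applies to $\mathbf A$, with $L$ depending only on $T$. Take $r=N^{-1/T}$ and set

$$\mathbf E=\mathbf I-\mathbf A\mathbf R,\qquad\mathbf F=((\mathbf W_0)_{\mathcal H})^{-1},\qquad\mathbf\Omega=\tfrac1{2\rho}\mathbf E^\top\mathbf M\mathbf E+\mathbf R^\top\mathbf F\mathbf R.$$

The rows of $\mathbf E$ in $\mathcal H$ vanish, and the map $\mathbf v\mapsto((\mathbf E\mathbf v)_{\mathcal H^c},\mathbf v_{\mathcal H})$ preserves volume. Thus $\det\mathbf\Omega=(2\rho)^{m-N}\det\mathbf M_{\mathcal H^c}\det\mathbf F$. Schur complements of $\mathbf W_0$ are at least $2\rho\mathbf I$, and $\mathbf M\preceq\mathbf I$, so

$$\det(\mathbf W_0\mathbf\Omega)\ge\det\mathbf M_{\mathcal H^c}\ge\det\mathbf M.$$

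Since $\mathbf E\mathbf Z=\mathbf 0$, we have $\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle\le m/a\le2T$. Also $\rho\|\mathbf F\|_1\le T^2/2$. Finally, with $\tau=\mathrm{tr}(\mathbf A^\top\mathbf M\mathbf A)\le3L^2Nr^2$, the Cauchy-Schwarz inequality gives

$$\|\mathbf E^\top\mathbf M\mathbf E\|_1\le\|\mathbf M\|_1+2\|\mathbf M\mathbf A\|_1+\|\mathbf A^\top\mathbf M\mathbf A\|_1\le2N+2\sqrt{NT\tau}+T\tau.$$

Hence $G(\mathbf\Omega)$ is at most a constant depending on $T$ times $r^{-(T-1)}+Nr=2N^{1-1/T}$. □

### 4.2 A Superlinear Lower Bound for Every Dataset

We now turn a small objective value into large degrees. The reason is that the regression of one variable on the others behaves like an elastic net (Zou & Hastie, 2005). For most variables, its coefficients have $\ell_1$-norm close to one and a small $\ell_2$-norm.

For a precision matrix $\mathbf\Omega$ and $j\neq i$, let $\beta_{ij}=-\omega_{ij}/\omega_{ii}$. Define $b_i$, $c_i$, $\delta_i$ and $q_i$ by

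$$b_i=\sum_{j\ne i}|\beta_{ij}|,\qquad c_i=b_i-\sum_{j\ne i}s_{ij}\beta_{ij},\qquad\frac1{\omega_{ii}}=2\rho(1+\delta_i),\qquad q_i=\delta_i+2c_i.$$

Note that $c_i\ge0$ and $\delta_i>-1$.

**Lemma 3.** *Let $\mathbf\Omega$ be either $\widehat{\mathbf\Omega}$ or $\mathbf\Omega^+$. For every variable $i$:*

i. *$a(b_i-1)=c_i-2\rho\delta_i$.*

ii. *$\delta_i\ge-c_i^2/(2a)$ and $\delta_i\ge-c_i$. In particular, $q_i\ge\max(c_i,|\delta_i|)$.*

iii. *If $q_i\le a/4$, then $b_i\le2$ and $k_i\ge1/(4q_i)$.*

*Moreover, with $C$, $D$ and $G$ evaluated at $\mathbf\Omega$,*

$$N-2\rho\,\mathrm{tr}(\mathbf\Omega)=a\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle+\rho C,\qquad a\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle\le2D+2T, \tag{4}$$

$$\sum_i\frac{q_i}{1+q_i}\le5G+2T. \tag{5}$$

*Proof.* Fix $i$, drop it from the notation, and put $\beta_{ii}=0$. Row $i$ of $\mathbf\Omega\mathbf W=\mathbf I$ gives $w_{ij}=(\mathbf W\boldsymbol\beta)_j$ for $j\ne i$, and $1/\omega_{ii}=1+\rho-\sum_j\beta_jw_{ij}$. Together with eq.(2), this yields

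$$\mu:=\boldsymbol\beta^\top\mathbf W\boldsymbol\beta=\sum_j\beta_jw_{ij}=ab-c=a-2\rho\delta,$$

which proves i.

For $j\ne l$ we have $\beta_j\beta_l(w_{jl}-s_{jl})\ge-\rho|\beta_j\beta_l|$. For $\mathbf\Omega^+$ this uses $\boldsymbol\beta\ge\mathbf 0$. Also, $\boldsymbol\beta^\top\widehat{\mathbf\Sigma}\boldsymbol\beta\ge\langle\mathbf z_i,\sum_j\beta_j\mathbf z_j\rangle^2=(b-c)^2$. Therefore

$$\mu\ge(b-c)^2-\rho b^2+2\rho\|\boldsymbol\beta\|_2^2=\frac{\mu^2-\rho c^2}a+2\rho\|\boldsymbol\beta\|_2^2.$$

Substituting $\mu=a-2\rho\delta$, we obtain

$$\|\boldsymbol\beta\|_2^2\le\delta+\frac{c^2-4\rho\delta^2}{2a}. \tag{6}$$

This gives the first inequality in ii. For the second, suppose $\delta<0$. If $\rho\ge1/2$, eq.(6) gives $\delta^2\le4\rho\delta^2\le c^2$. If $\rho\le1/2$, it gives $\delta^2\le|\delta|\le c^2/(2a)\le c^2$.

If $q\le a/4$, then i and ii give $1/2\le b\le2$, and eq.(6) gives $\|\boldsymbol\beta\|_2^2\le q$. The degree is at least $b^2/\|\boldsymbol\beta\|_2^2$, which proves iii.

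The identity in eq.(4) follows from

$$N=\langle\mathbf W,\mathbf\Omega\rangle=\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle+\rho\|\mathbf\Omega\|_1=\langle\mathbf W_0,\mathbf\Omega\rangle+\rho C.$$

Since $a\widehat{\mathbf\Sigma}\preceq\mathbf W_0$ and $\mathrm{rank}(\widehat{\mathbf\Sigma})\le T$, the quantity $a\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle$ is at most the sum of the $T$ largest eigenvalues of $\mathbf W_0\mathbf\Omega$. The inequality in eq.(4) then follows from $t\le2\psi(t)+2$. Finally,

$$\sum_i\frac{q_i}{1+q_i}\le\sum_i\frac{\delta_i+2c_i}{1+\delta_i}=N-2\rho\,\mathrm{tr}(\mathbf\Omega)+4\rho C\le2D+2T+5\rho C.\qquad\square$$

Our first main result makes no distributional assumption.

**Theorem 4.** *There is $\gamma_T>0$, depending only on $T$, such that the following holds for every dataset. Let*

$$\kappa=\gamma_T\max\big(\rho N^{2/(T+1)},\,N^{1/T}\big).$$

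*If $0<\rho\le1-1/\kappa$, then at least half of the variables have degree at least $\kappa$ in $\widehat{\mathbf\Omega}$. In particular, there are at least $N\kappa/4$ edges.*

*Proof.* By Lemma 3.iii, $\min(a,1/k_i)\le\min(1,4q_i)\le5q_i/(1+q_i)$, where $1/0=\infty$. By eq.(5),

$$\sum_i\min(a,1/k_i)\le25\,G(\widehat{\mathbf\Omega})+10T. \tag{7}$$

By Lemma 2, the right side is at most $N/(2\kappa)$ when $\gamma_T$ is small enough. Since $a\ge1/\kappa$, each variable of degree below $\kappa$ contributes at least $1/\kappa$ to the left side. □

**Remark 5.** *For fixed $T$, a solution with $\mathcal O(N)$ edges can occur only when $1-\rho=\mathcal O(N^{-2/(T+1)})$. The constants in eq.(7) and in the first bound of Lemma 2 do not depend on $T$. So for fixed $\rho$, the median degree tends to infinity whenever $T=o(\log N)$.*

### 4.3 A Matching Upper Bound

From now on $T$ and $\rho$ are fixed and $N\to\infty$. Constants may depend on $T$, $\rho$ and the data distribution. Distances between profiles are geodesic, and the *length* of an edge is the distance between its two profiles.

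**Definition 6.** *In the* bounded density model, *the profiles are drawn independently from a fixed bounded density on the unit sphere. In the* convex model, *this density is moreover supported on a set $\mathcal K$ and bounded away from zero there. The set $\mathcal K$ is a compact, geodesically convex subset of an open hemisphere, has nonempty interior, and satisfies*

$$\min_{\mathbf z,\mathbf z'\in\mathcal K}\langle\mathbf z,\mathbf z'\rangle>1-2\rho. \tag{8}$$

With probability tending to one, the following hold:

- **(U)** In both models, every ball of radius $r\ge h$ contains $\mathcal O(Nr^{T-1})$ profiles.
- **(L)** In the convex model, every ball of radius $r\in[h,1]$ centered in $\mathcal K$ contains at least a constant times $Nr^{T-1}$ profiles.

To see this, apply Chernoff's bound to balls with dyadic radii and centers in an $h/4$-net of the sphere or of $\mathcal K$. There are polynomially many such balls, while $Nh^{T-1}=h^{-2}$ is a positive power of $N$.

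A bound on the objective cannot exclude edges of tiny weight. For that purpose we extend the inequality $w_{ij}w_{kk}\ge w_{ik}w_{kj}$ for inverse M-matrices (Willoughby, 1977) from one intermediate variable to a set. The proof is an application of the classical domination principle of potential theory (see Dellacherie et al., 2014).

**Lemma 7.** *Let $\mathbf\Omega$ be an M-matrix and $\mathbf W=\mathbf\Omega^{-1}$. For a nonempty set $\mathcal S$, let $\bar w_{\mathcal S}=|\mathcal S|^{-2}\sum_{k,l\in\mathcal S}w_{kl}$. For all $i,j$,*

$$w_{ij}\,\bar w_{\mathcal S}\ge\Big(\min_{k\in\mathcal S}w_{ik}\Big)\Big(\min_{k\in\mathcal S}w_{jk}\Big).$$

*Proof.* Recall that $\mathbf W$ is entrywise nonnegative. Let $\mathbf p$ minimize $\mathbf p^\top\mathbf W\mathbf p$ over probability vectors on $\mathcal S$, with minimum $v\in(0,\bar w_{\mathcal S}]$. Then $(\mathbf W\mathbf p)_k=v$ on the support of $\mathbf p$.

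Put $m=\min_{k\in\mathcal S}w_{jk}$ and $\mathbf u=\mathbf W(\mathbf e_j-\frac mv\mathbf p)$. We have $u_k\ge0$ on the support of $\mathbf p$, and $(\mathbf\Omega\mathbf u)_k\ge0$ off it. Splitting $\mathbf u=\mathbf u_+-\mathbf u_-$ into positive and negative parts, we get

$$0\le\mathbf u_-^\top\mathbf\Omega\mathbf u\le-\mathbf u_-^\top\mathbf\Omega\mathbf u_-.$$

Hence $\mathbf u\ge\mathbf 0$, and $w_{ij}\ge\frac mv(\mathbf W\mathbf p)_i\ge\frac mv\min_{k\in\mathcal S}w_{ik}$. □

**Theorem 8.** *In the convex model, with probability tending to one:*

i. *$\widehat{\mathbf\Omega}$ is an M-matrix and all its edges have length $\mathcal O(N^{-1/(T+1)})$.*

ii. *Every variable has degree $\Theta(N^{2/(T+1)})$.*

iii. *Every off-diagonal entry of $\widehat{\mathbf\Omega}^{-1}$ equals $1-\rho+\mathcal O(N^{-1/(T+1)})$.*

*Proof.* Assume (U) and (L). We analyze $\mathbf\Omega=\mathbf\Omega^+$, and then verify that it solves eq.(1).

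*Step 1: upper bounds for covariances.* For $k\ne l$, apply $\mathbf u^\top\mathbf W\mathbf u\ge2\mathbf u^\top\mathbf y-\mathbf y^\top\mathbf\Omega\mathbf y$ with $\mathbf u=\mathbf e_k-\mathbf e_l$ and $\mathbf y=\mathbf e_k/\omega_{kk}-\mathbf e_l/\omega_{ll}$. This gives

$$2(1+\rho)-2w_{kl}\ge\frac1{\omega_{kk}}+\frac1{\omega_{ll}}-\frac{2\beta_{kl}}{\omega_{ll}}.$$

Since $1/\omega_{ll}\le w_{ll}<2$ and $\beta_{kl}\ge0$,

$$w_{kl}\le a-\rho(\delta_k+\delta_l)+2\beta_{kl}. \tag{9}$$

Suppose that $\delta_k\ge-\eta$ and $b_k\le2$ for all $k\in\mathcal S$, where $\eta\ge0$. Averaging eq.(9) and using $w_{kk}=a+2\rho$, we obtain

$$\bar w_{\mathcal S}\le a+2\eta+6/|\mathcal S|. \tag{10}$$

*Step 2: the effect of a long edge.* Let $ij$ be a longest edge, with length $\ell>0$. Since $\cos\ell-\rho=w_{ij}\ge0$, we have $\ell<\pi/2$, and so $0\le w_{ij}\le a-0.4\ell^2$. The midpoint of the edge lies in $\mathcal K$. Let $\mathcal S$ be any nonempty set of variables within distance $\ell/10$ of it.

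For $k\in\mathcal S$, both $w_{ik}$ and $w_{jk}$ are at least $\cos(0.6\ell)-\rho\ge0$. Lemma 7 gives

$$(a-0.4\ell^2)\,\bar w_{\mathcal S}\ge(\cos(0.6\ell)-\rho)^2\ge a^2-0.36a\ell^2.$$

Therefore $\bar w_{\mathcal S}\ge a+\ell^2/25$. Whenever eq.(10) applies to $\mathcal S$, we conclude that

$$\ell^2/25\le2\eta+6/|\mathcal S|. \tag{11}$$

*Step 3: all edges are short.* By eq.(5) and Lemma 2, only $\mathcal O(Nh)$ variables have $q_k>h$. For large $N$, all others have $\delta_k\ge-h$ and $b_k\le2$. If $\ell$ exceeded a fixed positive constant, (L) would supply a set $\mathcal S$ of $\Theta(N)$ such variables near the midpoint. This contradicts eq.(11) with $\eta=h$. Thus $\ell=o(1)$.

Every variable satisfies $c_k\le b_k\ell^2/2$. By Lemma 3.i and ii, $a(b_k-1)\le3c_k$. So for large $N$, *every* variable has $b_k\le2$, $c_k\le\ell^2$ and $\delta_k\ge-\ell^4/(2a)$.

If $\ell\ge10h$, take for $\mathcal S$ all variables within distance $h$ of the midpoint. By (L) and eq.(11),

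$$\ell^2/25\le\ell^4/a+\mathcal O(h^2).$$

Since $\ell=o(1)$, it follows that $\ell=\mathcal O(h)$.

*Step 4: optimality.* For a non-edge $kl$, eq.(9) gives $w_{kl}\le a+\mathcal O(h^4)$. By eq.(8), this is less than $s_{kl}+\rho$ for large $N$. Hence eq.(2) holds and $\mathbf\Omega^+=\widehat{\mathbf\Omega}$, which proves i.

*Step 5: degrees.* By (U) and i, all degrees are $\mathcal O(h^{-2})$. For the lower bound, fix a variable $i$ and let $\mathcal S$ consist of the other variables within distance $h$ of $\mathbf z_i$. The minimum of $\mathbf u^\top\mathbf W\mathbf u$ subject to $u_i=1$ is $1/\omega_{ii}$. Take $\mathbf u$ to be $\mathbf e_i$ minus the uniform probability vector on $\mathcal S$. By (L) and eq.(10),

$$1/\omega_{ii}\le1+\rho-2(a-h^2/2)+\bar w_{\mathcal S}\le2\rho+\mathcal O(h^2).$$

Since also $c_i=\mathcal O(h^2)$, we get $q_i=\mathcal O(h^2)$. Lemma 3.iii proves ii.

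*Step 6: covariances.* The upper bound in iii follows from Step 4 for non-edges, and from $w_{ij}=s_{ij}-\rho\le a$ for edges.

For the lower bound, place $\mathcal O(1/h)$ centers along the geodesic from $\mathbf z_j$ to $\mathbf z_i$, including both endpoints, with spacing at most $h$. Let $\mathcal S_t$ be the set of variables within distance $h$ of the $t$-th center, and let $m_t=\min_{k\in\mathcal S_t}w_{jk}$. Then $m_0\ge a-h^2/2$. By Lemma 7 and eq.(10),

$$m_{t+1}\ge m_t\,\frac{a-9h^2/2}{a+\mathcal O(h^2)}.$$

Multiplying these inequalities gives $w_{ij}\ge a-\mathcal O(h)$. □

A small spherical cap satisfies eq.(8) for any given $\rho$. Theorems 4 and 8 therefore answer our question.

**Corollary 9.** *For all fixed $T\ge2$ and $\rho\in(0,1)$, the minimum number of edges of $\widehat{\mathbf\Omega}$ over all standardized datasets is $\Theta(N^{1+2/(T+1)})$.*

### 4.4 Weights and Numerical Rank

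Finally, we drop the convexity assumption and compare $\widehat{\mathbf\Omega}$ with the low-rank form of the Riccati and Tikhonov estimates.

**Theorem 10.** *Fix $\varepsilon\in(0,1/8)$. In the bounded density model, with probability tending to one and with constants that may depend on $\varepsilon$:*

i. *A set of $\mathcal O(N^{1+2/(T+1)})$ edges carries at least a $1-\varepsilon$ fraction of $\sum_{i\ne j}|\widehat\omega_{ij}|$.*

ii. *The least rank of a matrix $\mathbf B$ such that $\|2\rho\widehat{\mathbf\Omega}-\theta\mathbf I-\mathbf B\|_2\le\varepsilon$ for some scalar $\theta$ is $\Theta(N^{1-2/(T+1)})$.*

iii. *$D(\widehat{\mathbf\Omega})=\Theta(N^{1-2/(T+1)})$.*

*Proof.* Assume (U) and write $\mathbf\Omega=\widehat{\mathbf\Omega}$. By Lemma 2 and eq.(4), each of $C$, $D$ and $\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle$ is at most $\Lambda Nh^2$ for a constant $\Lambda$. Also,

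$$\sum_{i\ne j}|\omega_{ij}|=\mathrm{tr}(\mathbf\Omega)+C-\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle=\frac N{2\rho}+\mathcal O(Nh^2). \tag{12}$$

By eq.(3), the pairs with $1-|s_{ij}|>Rh^2$ have total weight at most $\Lambda N/R$. By (U), for constant $R$ there are $\mathcal O(Nh^{-2})$ other pairs. Taking $R$ large proves i.

The matrix $2\rho\mathbf\Omega$ differs from $\mathbf\Omega^{1/2}\mathbf W_0\mathbf\Omega^{1/2}$ by a matrix of rank at most $T$. By interlacing, at most $D/\min(\psi(1-\varepsilon),\psi(1+\varepsilon))+2T$ of its eigenvalues lie outside $[1-\varepsilon,1+\varepsilon]$. This proves the upper bound in ii.

For the lower bounds, let $p$ be the largest odd integer not exceeding $h^{-2}/(8\rho\Lambda)$, and let $\mathbf Q=\{s_{ij}^p\}$. Then $\mathbf Q\succeq\mathbf 0$ by the Schur product theorem, and $\mathrm{tr}(\mathbf Q)=N$. Apply the inequality $t^p\ge1-p(1-t)$, valid on $[-1,1]$, to $t=-\mathrm{sign}(\omega_{ij})s_{ij}$. By eq.(12),

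$$\langle\mathbf Q,\mathbf\Omega\rangle\le\mathrm{tr}(\mathbf\Omega)-\sum_{i\ne j}|\omega_{ij}|+pC=\langle\widehat{\mathbf\Sigma},\mathbf\Omega\rangle+(p-1)C\le\frac N{8\rho}.$$

Summing over shells of width $h$ around $\pm\mathbf z_i$ and using (U), we have

$$\|\mathbf Q\|_2\le\max_i\sum_je^{-p(1-|s_{ij}|)}=\mathcal O(h^{-2}).$$

Let $n$ be the number of eigenvalues of $2\rho\mathbf\Omega$ below $1/2$. Then

$$N/4\ge\langle\mathbf Q,2\rho\mathbf\Omega\rangle\ge\tfrac12\big(N-n\|\mathbf Q\|_2\big).$$

So $n$ is at least a constant times $Nh^2$. By interlacing, $D\ge(n-T)\psi(1/2)$, which proves iii.

Suppose that $\mathbf B$ satisfies the inequality in ii and has rank less than $n$. Its kernel meets the span of the eigenvectors with eigenvalues below $1/2$, so $\theta<1/2+\varepsilon$. Its kernel also meets the span of the $N-\mathcal O(Nh^2)$ eigenvectors with eigenvalues above $3/4$, so $\theta>3/4-\varepsilon$. This contradicts $\varepsilon<1/8$. □

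**Remark 11.** *Let $\mathbf W_R$ be the inverse of the Riccati estimate of Honorio and Jaakkola (2013) with parameter $4\rho^2$. It replaces each eigenvalue $d$ of $\widehat{\mathbf\Sigma}$ by $d/2+\sqrt{d^2/4+4\rho^2}$. Hence $\mathbf W_0/2\preceq\mathbf W_R\preceq\mathbf W_0+\rho\widehat{\mathbf\Sigma}$, and $\mathbf W_R$ agrees with $\mathbf W_0$ on the kernel of $\widehat{\mathbf\Sigma}$. Twice the Kullback-Leibler divergence from the Riccati model to the graphical lasso model is therefore at most*

$$D(\widehat{\mathbf\Omega})+\rho\langle\widehat{\mathbf\Sigma},\widehat{\mathbf\Omega}\rangle+T\log2=\mathcal O(N^{1-2/(T+1)}).$$

*For every dataset, the divergence per variable tends to zero.*

## 5 Examples

**Two centered samples.** Here $s_{ij}=z_iz_j$ with $z_i=\pm1$. Each off-diagonal entry of $\mathbf W_0^{-1}$ is a negative multiple of $s_{ij}$, so $G(\mathbf W_0^{-1})=0$. The graphical lasso is exactly the rescaled Tikhonov estimate, and its graph is complete for every $\rho<1$. This agrees with the exponent of Corollary 9 at $T=1$.

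**Independent Gaussian variables.** The true graph is empty and the profiles are uniform on the sphere, so Theorems 4 and 10 apply. With four centered samples, half of the variables have degree at least of order $\sqrt N$, and the numerical rank is $\Theta(\sqrt N)$.

**A spiked covariance model.** Let $\sqrt N\,x_i^{(t)}=y_t+\xi_{it}$, where the $y_t$ are random signs and the $\xi_{it}$ are uniform on $[-1,1]$, all independent. This is a one-component instance of the model of Honorio and Jaakkola (2013), with known mean zero. Multiplying sample $t$ by $y_t$ leaves $\widehat{\mathbf\Sigma}$ unchanged and makes the rescaled rows uniform on $[0,2]^T$. The profiles then have density proportional to $(\max_tz_t)^{-T}$ on the positive orthant of the sphere. Theorem 8 applies for every $\rho\in(1/2,1)$.

## 6 Concluding Remarks

Our bounds are asymptotic in $N$, and they exceed $NT$ only when $N$ is at least exponential in $T$. They show that no solver can list the graphical lasso solution in time linear in $N$, but they do not predict edge counts for datasets with hundreds of samples.

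Three questions remain open. For profiles spread over the whole sphere, our upper bound counts only the edges that carry almost all of the weight, and we do not know whether the full support has the same order. We also do not know whether the exponent $1/T$ in Theorem 4 is optimal when $\rho$ tends to zero quickly. Finally, eq.(3) relies on equal variances, and unstandardized data may lead to a different exponent.
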